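# High-Accuracy Approximate Counting and Exact Uniform Generation of $I_1\times\dots\times I_m\times J$ Contingency Tables with Fixed $I_1,\dots,I_m$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic algorithms for $I_1\times\dots\times I_m\times n$ contingency tables. The sizes $I_1,\dots,I_m$ and the choice of prescribed margins are fixed, while $n$ and the table sum $N$ are arbitrary. The first algorithm approximates the number of tables with relative error $\varepsilon$ in time $n\exp(O(\sqrt{\ln(n/\varepsilon)}))(\ln N)^{O(1)}$. It yields an exactly uniform generator with expected running time $n^{1+o(1)}(\ln N)^{O(1)}$. Under the exponential time hypothesis, the dependence on $\varepsilon$ is optimal up to the constant in the exponent, already for $2\times\dots\times2\times n$ tables with all line sums prescribed. The second algorithm approximates the normalizing constant of the conditional multinomial distribution in time polynomial in $n$, $\ln N$ and $\ln(1/\varepsilon)$.

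## 1 Introduction

We study tables with one long index $j\in J=\{1,\dots,n\}$ and a fixed number of indices of fixed range. Any fixed family of margins may be prescribed, and their values are written in binary. We approximate the number of such tables deterministically, with relative error $\varepsilon$, in time

$$n\,\exp\!\big(O(\sqrt{\ln(n/\varepsilon)}\,)\big)\,(\ln N)^{O(1)}$$

(Theorem 1). This bound is almost linear in $n$ and grows more slowly than every power of $1/\varepsilon$. It leads to exact uniform generation in expected time almost linear in $n$ (Corollary 1). Under the exponential time hypothesis (ETH), the square root cannot be improved (Theorem 2). Thus polynomial time yields order $\ln^2 n$ correct digits of the count and, under ETH, in general no more. For the conditional multinomial distribution, polynomial time yields polynomially many digits of the normalizing constant (Theorem 3).

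An exact conditional test compares an observed table with the other tables that have its margins, under one of these two distributions. The network algorithm of Mehta and Patel [24] becomes slow when $N$ is large. The usual alternative is Monte Carlo estimation, for example of the moments of $\chi^2$, and its cost grows like $\varepsilon^{-2}$. For our tables, moments of fixed order can be computed with the much weaker dependence on $\varepsilon$ stated above (Corollary 2).

Exact counting is #P-hard even for $2\times n$ tables [18]. Dyer and Greenhill [17] gave a rapidly mixing chain for that case. Randomized approximation schemes for a fixed number $I$ of rows are due to Cryan and Dyer [9] and Dyer [15], and Cryan, Dyer and Randall [10] allowed cell bounds. Gopalan, Klivans and Meka [19] gave a deterministic scheme with running time $(n^{O(I)}\ln N/\varepsilon)^I$. For two rows, Alon [2] obtained $n^3/\varepsilon$ up to logarithmic factors. Recent preprints treat two-way tables with both sizes variable, by randomized methods [7, 25, 26]. We do not treat that case. All of these counting schemes have bounds with a positive power of $1/\varepsilon$.

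In three dimensions, even the existence of a table is NP-complete when two sizes vary [13]. Matsui, Matsui and Ono [23] considered $2\times\dots\times2\times J$ tables with all line sums prescribed. They constructed one chain for each of the two distributions and proved the same bound $O(n^2\ln(N/\varepsilon))$ for both mixing times. Their paper is our starting point, and Theorems 2 and 3 separate its two distributions under ETH. For $3\times3\times J$ tables a Markov basis is known [3]. For every fixed format, feasibility and optimization are tractable by $n$-fold integer programming [11, 12]. We know of no published polynomial-time approximate counting algorithm for $3\times3\times J$ tables with binary line sums.

Several of our tools are standard. Fourier inversion was applied to exact tests in [27], and it is combined with exponential tilting in [4]. Sparse Fourier transforms modulo a lattice appear in [14]. Lemma 1 is a proximity argument in the manner of [8], and Lemma 3 is the automaton construction for linear equations [6]. The halving step in Lemma 6 comes from iterated rounding and necklace splitting [1, 5]. Theorem 2 is a quantitative form of the reductions in [16, 18].

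The main new point is a trade-off. Any $O(k)$ slices of a table can be summed exactly at cost $2^{O(k)}$. If they are well chosen, they make the rest of the problem so smooth that $2^{O(k)}$ Fourier coefficients give relative error $n^{O(1)}e^{-k^2}$. This holds for all values of the margins.

Section 2 collects the tools. Section 3 treats the uniform distribution, and Section 4 proves the lower bound. Section 5 treats the conditional multinomial distribution.

## 2 Notations and Definitions

Fix integer matrices $A$ and $B$ with $t$ columns each, and let $d$ be the number of rows of $B$. For integer vectors $b_1,\dots,b_n,c$, put

$$Q_j=\{x\in\mathbb Z_+^t\mid Ax=b_j\},\qquad S(x)=\sum_{j\in J}Bx_j,\qquad \mathcal T=\Big\{x\in\prod_{j\in J}Q_j\ \Big|\ S(x)=c\Big\}.$$

We call $x\in\mathcal T$ a *table* and $x_j$ its $j$th *slice*. For $K\subseteq J$ we write $S_K(x)=\sum_{j\in K}Bx_j$. The input includes a number $N\ge2$ that bounds the absolute values of the right-hand sides and the cells of all tables. We assume $n\ge2$ and $0<\varepsilon\le1/2$.

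For contingency tables, $t=I_1\cdots I_m$. The margins that retain the last index form $A$, and those that sum over it form $B$. When we count tables, slack variables also allow arbitrary cell bounds. Slices of finitely many different types $(A,B)$ are then allowed too: give each slice the variables of all types, and bound the unused ones by zero.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $A$ and $B$. Time means bit operations, and answers are floating-point numbers. We write $|\cdot|$ for the Euclidean norm, $\|u\|$ for the distance from $u\in\mathbb R$ to the nearest integer, and $\mathbf e(u)=\exp(2\pi\sqrt{-1}\,u)$. After checking consistency and deleting redundant equations, we may assume that the rows of $A$ and $B$ together are linearly independent.

Let $\mathcal G=-\mathcal G$ be the Graver basis of $A$ [20]. It is a finite set of non-zero integer vectors in $\ker A$ with the following property. Every $z\in\ker A$ has a *conformal decomposition* $z=\sum_{v\in\mathcal G}\xi_vv$, meaning that $\xi_v\ge0$ and no cancellation occurs in any coordinate. The $\xi_v$ can be taken integral if $z$ is integral. In particular, if $x\ge0$ and $x+z\ge0$, then $x+\sum\xi'_vv\ge0$ whenever $0\le\xi'_v\le\xi_v$. Put $g=|\mathcal G|$, and let $\gamma$ be the largest entry of a vector in $\mathcal G$. The vectors $Bv$ $(v\in\mathcal G)$ span $\mathbb R^d$.

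**Lemma 1.** *(a) If $Q_j\neq\emptyset$, every real vector $z\ge-\mathbf 1$ with $Az=b_j$ is within distance $O(1)$ of a point of $Q_j$.*

*(b) If $\mathcal T\ne\emptyset$, every $x\in\prod_jQ_j$ is within $\ell_1$-distance $O(|S(x)-c|)$ of a table.*

**Proof.** (a) Take $x\in Q_j$, decompose $z-x=\sum\xi_vv$ conformally, and put $\xi_v'=\max\{0,\lfloor\xi_v\rfloor-1\}$. Each coordinate of $x+\sum\xi'_vv$ is at least $x_i$ or at least $z_i+1$. So this point is in $Q_j$.

(b) Take $x^*\in\mathcal T$ and decompose $x_j^*-x_j=\sum_v\xi_{jv}v$. Put $\xi_v=\sum_j\xi_{jv}$. The vector $(\xi,\,c-S(x))$ lies in the kernel of the fixed matrix $[(Bv)_{v\in\mathcal G}\mid-I]$. Decompose it in the Graver basis of that matrix, and keep only the terms with non-zero second part. There are $O(|S(x)-c|)$ of them, counted with multiplicity. Their sum is $(\xi',c-S(x))$ with $0\le\xi'\le\xi$. Now add $v$ to $x$ a total of $\xi_v'$ times, at most $\xi_{jv}$ times in slice $j$. $\square$

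We call operation (a) *rounding* and operation (b) *repairing*.

**Lemma 2.** *Let $a_1,\dots,a_q$ be a fixed list of integer vectors spanning $\mathbb R^d$, and let $T_1,\dots,T_q\ge1$. The list can be renumbered so that $a_1,\dots,a_d$ is a basis and every point of $\sum_{i\le q}[-T_i,T_i]a_i$ equals $\sum_{r\le d}y_ra_r$ with $|y_r|\le qT_r$.*

**Proof.** Choose the basis that maximizes $|\det(T_1a_1,\dots,T_da_d)|$, and apply Cramer's rule. $\square$

Given such a basis and positive integer *periods* $P_r$, let $\mathcal L$ be the lattice generated by the vectors $P_ra_r$. Put

$$\mathcal L^*=\{\omega\in\mathbb R^d/\mathbb Z^d\mid \omega\cdot y\in\mathbb Z\ \ (\forall y\in\mathcal L)\}.$$

Then $|\mathcal L^*|=|\mathbb Z^d/\mathcal L|$. For $y\in\mathbb Z^d$, the average of $\mathbf e(\omega\cdot y)$ over $\mathcal L^*$ is the indicator of $y\in\mathcal L$. The residues $P_r\,\omega\cdot a_r \bmod P_r$ determine $\omega$ up to $O(1)$ possibilities, which are easily listed.

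**Lemma 3.** *Let $M$ be an integer matrix with $q$ columns, whose rows have $\ell_1$-norms $\beta_1,\beta_2,\dots$. Suppose that all non-negative integer solutions of $Mx=r$ have entries less than $2^L$. For $\zeta\in\mathbb C^q$, the sum of $e^{\zeta\cdot x}$ over these solutions can be computed with $O(L\,2^q\prod_i(2\beta_i+1))$ additions, multiplications and exponentials.*

**Proof.** Let $E_l(r')$ be the sum of $e^{2^l\zeta\cdot x}$ over the solutions of $Mx=r'$ with entries less than $2^{L-l}$. Splitting off the lowest binary digits gives

$$E_l(r')=\sum_{u\in\{0,1\}^q}e^{2^l\zeta\cdot u}\,E_{l+1}\big((r'-Mu)/2\big).$$

To find $E_0(r)$, we need only integer arguments with $|r_i'-2^{-l}r_i|\le\beta_i$. $\square$

In floating-point arithmetic, this recursion multiplies each summand by a factor close to one. Hence mantissas of length logarithmic in $1/\eta$ and in the operation count give error at most $\eta\sum|e^{\zeta\cdot x}|$. A factor $x_i$ can be inserted in the sum by adding the equation $x_i=1+u+u'$ in two new variables.

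## 3 Algorithm for Uniform Distribution

In this section we bound every cell by $N$ with a slack variable. Then each $Q_j$ is finite, and each $v\in\mathcal G$ has a negative entry. If $d=0$, then $|\mathcal T|=\prod_j|Q_j|$ and Lemma 3 suffices, so let $d\ge1$. Until the proof of Theorem 1 we assume $\mathcal T\ne\emptyset$.

For $\theta\in\mathbb R^d$, write $\langle x\rangle=\theta\cdot Bx$. Let $X_1,\dots,X_n$ be independent, where $X_j$ has distribution $\mu_j(x)\propto e^{\langle x\rangle}$ on $Q_j$ and mean $\bar x_j$. We abbreviate $S(X)$ and $S_K(X)$ to $S$ and $S_K$. Then

$$|\mathcal T|=e^{\Phi(\theta)}\Pr[S=c],\qquad\text{where}\quad \Phi(\theta)=\sum_j\ln\sum_{x\in Q_j}e^{\langle x\rangle}-\theta\cdot c .$$

Define the *room* $R_{jv}=\max\{s\in\mathbb Z_+\mid X_j+sv\ge0\}$. Adding $sv$ multiplies $\mu_j$ by $e^{s\langle v\rangle}$, so

$$\Pr[R_{jv}\ge s]\le e^{-s\langle v\rangle}\qquad(s\in\mathbb Z_+).\tag{1}$$

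Define the *deficit* $D_j(z)=\max_{x\in Q_j}\langle x\rangle-\langle z\rangle$, which is an affine function of the real vector $z$. Decompose the difference between a maximizer and $X_j$ conformally. If $D_j(X_j)\ge a>0$, then some $v$ has $R_{jv}\langle v\rangle\ge a/g$. By (1),

$$\Pr[D_j(X_j)\ge a]\le g\,e^{-a/g},\qquad\text{and so}\quad D_j(\bar x_j)=O(1).\tag{2}$$

**Lemma 4.** *In time $n(\ln nN)^{O(1)}$ we can find $\theta$ with $|\mathbb ES-c|\le2$ and $|\theta|=O(\ln n)$.*

**Proof.** The function $\Phi$ is convex and non-negative. It satisfies $\Phi(0)=O(n\ln N)$ and $\nabla\Phi=\mathbb ES-c$, and its Hessian is $O(nN^2)$. Thus $\Psi(\theta)=\Phi(\theta)+\sqrt{1+|\theta|^2}$ has a minimizer of norm $O(n\ln N)$. Lemma 3 evaluates $\Psi$ and its gradient slice by slice. The ellipsoid method [21] in dimension $d$ therefore finds $\theta$ with $|\nabla\Psi(\theta)|\le1/10$ in the stated time. This gives $|\mathbb ES-c|\le2$.

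There is a constant $\beta>0$ with the following property. Every unit vector $u$ is within $1/10$ of a unit vector $u_0$ such that

$$u_0\cdot Bv>0\ \Longrightarrow\ u\cdot Bv\ge\beta\qquad(v\in\mathcal G).$$

Indeed, each $u_0$ serves a neighborhood of itself for some $\beta$, and the sphere is compact.

Suppose that $|\theta|\ge3$, and take $u=\theta/|\theta|$. The bound on $\nabla\Psi$ gives $u_0\cdot(c-\mathbb ES)\ge1/2$. For a table $x^*$, conformal decompositions of the differences $x_j^*-X_j$ give

$$u_0\cdot(c-S)\le O(1)\sum_j\ \sum_{v:\,u_0\cdot Bv>0}R_{jv}.$$

By (1), the right side has expectation $O(n)/(e^{\beta|\theta|}-1)$. Hence $|\theta|=O(\ln n)$. $\square$

Fix this $\theta$. A displacement of length $O(1)$ now changes the deficits by $O(\ln n)$, and so changes probabilities by a factor $n^{O(1)}$.

Let $\mathcal G^+$ contain one vector of each pair $\pm v$, chosen so that $\langle v\rangle\ge0$. For $v\in\mathcal G^+$, put

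$$\delta_{jv}=\Pr[R_{jv}=0],\qquad \ell_{jv}=1/\delta_{jv}.$$

The next lemma says that $\ell_{jv}$ measures both the spread and the smoothness of $X_j$ in direction $v$.

**Lemma 5.** *Fix $j$ and $v\in\mathcal G^+$, and omit these subscripts.*

*(a) $\Pr[R\ge s]\ge1-s\delta$ for $s\in\mathbb Z_+$. The total variation distance between $X$ and $X+v$ is $\delta$.*

*(b) $\Pr[R\ge s]=O(e^{-\Omega(s/\ell)})$.*

*(c) If $v_i\neq0$, then $\bar x_i+1\ge\ell/2$. Moreover $\ell\langle v\rangle=O(\ln n)$.*

*(d) $|\mathbb E\,\mathbf e(\omega\cdot BX)|\le1-\frac18(1-\delta)\min\{1,\ \ell^2\|\omega\cdot Bv\|^2\}$ for every $\omega$.*

**Proof.** (a) The map $x\mapsto x+v$ sends $\{R=s+1\}$ injectively into $\{R=s\}$ and does not decrease $\mu$. So $\Pr[R=s]\le\delta$ for every $s$. It also follows that the law of $X+v$ exceeds $\mu$ only outside $Q$, where its mass is $\delta$.

(b) We may assume $s\ge2g\gamma$ and $p=\Pr[R\ge s]>0$. Put $s'=\lfloor s/(2g\gamma)\rfloor$ and $a=\ln(2g/p)>1$. Call $u\in\mathcal G$ *steep* if $s'\langle u\rangle<-a$. By (1), a steep $u$ has $\Pr[X-s'u\ge0]<p/(2g)$. So some $z\in Q$ satisfies $z+sv\ge0$ and has $z-s'u\not\ge0$ for every steep $u$.

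Consider any $x\in Q$ with $x+v\not\ge0$. Some coordinate $i$ has $v_i<0$ and $x_i<\gamma$, while $z_i\ge s$. A conformal decomposition of $z-x$ therefore contains a vector $u$ with $u_i>0$ and coefficient at least $s'$. Then $x+s'u\ge0$ and $z-s'u\ge0$, so $u$ is not steep.

It follows that the points $x+\tau u$, for integers $0\le\tau\le s'/a$, lie in $Q$ and each has probability at least $\mu(x)/e$. Such a point, together with $(u,i,x_i)$, determines $x$. Summing over $x$ gives $\delta s'/(ea)\le gt\gamma$. Hence $a=\Omega(s/\ell)$, as required.

(c) If $v_i<0$, then $X_i\ge R$. If $v_i>0$, the map $x\mapsto x+sv$ shows $\Pr[X_i\ge s]\ge\Pr[R\ge s]$. In both cases,
$$\bar x_i+1\ge\sum_{s\ge0}\max\{0,1-s\delta\}\ge\ell/2.$$
If $\delta\le1/2$, then (1) with $s=1$ gives $\langle v\rangle\le2\delta$. Otherwise $\ell<2$ and Lemma 4 applies.

(d) Put $u=\|\omega\cdot Bv\|$ and $s=\max\{1,\lfloor\frac12\min\{\ell,1/u\}\rfloor\}$. Then $\frac14\min\{\ell u,1\}\le su\le\frac12$, and $p=\Pr[R\ge s]\ge(1-\delta)/2$ by (a). Take the restriction of $\mu$ to $\{R\ge s\}$ and average it with its translate by $sv$. The result has mass $p$ and is at most $\mu$ pointwise. Therefore
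$$|\mathbb E\,\mathbf e(\omega\cdot BX)|\le1-p+p\cos(\pi su)\le1-4p(su)^2.\qquad\square$$

Let $X'$ be an independent copy of $X$. Choose conformal decompositions so that the one for $-z$ is the negative of the one for $z$, and write

$$X_j'-X_j=\sum_{v\in\mathcal G^+}\xi_{jv}v\qquad(\xi_{jv}\in\mathbb Z).$$

The $\xi_{jv}$ are symmetric, and they are independent for different $j$. Also $|\xi_{jv}|$ is at most the room of $X_j$ or of $X_j'$. Thus

$$\Pr[\xi_{jv}\ne0]\le2(1-\delta_{jv}),\qquad \Pr[|\xi_{jv}|\ge s]=O(e^{-\Omega(s/\ell_{jv})}).\tag{3}$$

For each $v\in\mathcal G^+$, let the slice $j(v)$ attain $\ell_v=\max_j\ell_{jv}$. Put $\kappa=1/(2g\gamma)$ and

$$K_0=\{j(v)\mid v\in\mathcal G^+\},\qquad W=\Big\{\sum_{v\in\mathcal G^+}\tau_vBv\ \Big|\ \tau_v\in\mathbb Z,\ |\tau_v|\le\kappa\ell_v\Big\},\qquad H=\max_y\Pr[S_{K_0}=y].$$

The next lemma converts absolute errors into relative errors, with a loss that does not depend on $N$.

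**Lemma 6.** *(a) $H\le n^{O(1)}/|W|$. (b) $\Pr[S=c]\ge n^{-O(1)}/|W|$.*

**Proof.** For each $w\in W$, fix a representation $w=\sum\tau_vBv$. Let $\bar x^w$ be obtained from $(\bar x_j)_{j\in K_0}$ by adding $\tau_vv$ to slice $j(v)$ for every $v$. By Lemma 5(c) and (2),

$$\bar x^w\ge-\mathbf1,\qquad S_{K_0}(\bar x^w)=\mathbb ES_{K_0}+w,\qquad D_j(\bar x_j^w)=O(\ln n).\tag{4}$$

(a) Fix $y$. Map each pair $(x,w)$, where $x\in\prod_{j\in K_0}Q_j$ has $S_{K_0}(x)=y$ and $w\in W$, to a rounding $x'$ of $(x+\bar x^w)/2$. The point $x'$ determines $w$, and then $x$, up to $O(1)$ possibilities. Its deficits exceed those of $x$ by at most $O(\ln n)$. Summing probabilities gives $|W|\Pr[S_{K_0}=y]\le n^{O(1)}$.

(b) Let $|\cdot|_*$ be the norm with unit ball $\sum_v[-\ell_v,\ell_v]Bv$. By (3), Jensen's inequality and the triangle inequality,

$$\mathbb E\,|S_K-\mathbb ES_K|_*^2=O(n^2)\qquad(K\subseteq J).\tag{5}$$

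**Claim.** *There is a set $K_1\supseteq K_0$ of size $O(1)$ with the following property. With probability at least $n^{-O(1)}$, the outcome $(X_j)_{j\notin K_1}$ admits points $z_j\in\operatorname{conv}Q_j$ $(j\in K_1)$ such that $z_j=\bar x_j$ on $K_0$, $D_j(z_j)=O(\ln n)$, and*

$$|Y-\mathbb ES|_*\le\kappa/2,\qquad\text{where}\quad Y=S_{J\setminus K_1}+S_{K_1}(z).$$

To prove the claim, put $J'=J\setminus K_0$, which we may assume is non-empty. Using Lemma 2, tile $\mathbb R^d$ by boxes of $*$-diameter at most $\kappa/4$, so that a $*$-ball of radius $r\ge1$ meets $O(r^d)$ boxes. Let $C$ be a large constant. Call an outcome *regular* if all its deficits are at most $C\ln n$. Call a box *popular* if, with probability at least $n^{-C}$, the outcome is regular and $S_{J'}$ lies in that box.

Let $\mathcal E$ be the event that the outcome is regular and $S_{J'}$ lies in a popular box. By (2), and by (5) with radius $n^{C/(2d)}$, this event fails with probability
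$$O(n^{1-C/g}+n^{2-C/d}+n^{-C/2}).$$
For large $C$, (5) and the Cauchy–Schwarz inequality place $\mathbb E[S_{J'}\mid\mathcal E]$ within $*$-distance $\kappa/4$ of $\mathbb ES_{J'}$. By Carathéodory's theorem, this conditional mean is a convex combination $\sum_{a=0}^d\alpha_ay_a$ of points in popular boxes.

Draw independent copies $X^0,\dots,X^d$ of $X$. With probability at least $n^{-C(d+1)}$, each $X^a$ is regular and has $S_{J'}(X^a)$ in the box of $y_a$. In that event,

$$\sum_{j\in J'}\sum_{a=0}^d\alpha_{ja}BX_j^a\tag{6}$$

is within $*$-distance $\kappa/2$ of $\mathbb ES_{J'}$, where initially $\alpha_{ja}=\alpha_a$.

We now change the probability vectors $(\alpha_{ja})_a$ without changing (6). We maintain a partition of $J'$ into intervals on which the vector is constant, starting with one interval. An interval is *open* if its vector is not a unit vector.

In each round, halve every open interval that is not a singleton. This leaves at most $2d$ open intervals. The choices of their vectors that preserve (6) form a polytope, and we move to a vertex of it. The polytope is defined by non-negativity, one equation per interval, and $d$ further equations. So at most $d$ intervals remain open.

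After $\lceil\log_2n\rceil$ rounds, the open intervals are singletons. Let $K_1$ consist of these slices and $K_0$, and put $z_j=\sum_a\alpha_{ja}X_j^a$ on the open slices. Every slice $j\notin K_1$ has been assigned to a single copy $a(j)$.

Each round has at most $(d+2)^{2d}$ patterns of open intervals and assignments. So there are only $n^{O(1)}$ possible pairs $(K_1,a(\cdot))$, and one of them occurs with probability at least $n^{-O(1)}$. For this fixed pair, $(X_j^{a(j)})_{j\notin K_1}$ has the same unconditional law as $(X_j)_{j\notin K_1}$. The claim follows.

Choose $z$ as a function of $(x_j)_{j\notin K_1}$. Let $\mathcal F$ be the set of outcomes $x$ that satisfy the claim and have $|S(x)-\mathbb ES|_*\le n^{C'}$. For a large constant $C'$, (5) shows that $\mathcal F$ still has probability at least $n^{-O(1)}$. Put $\eta=\kappa n^{-C'}/4$. For $x\in\mathcal F$, the vector

$$(\mathbb ES-Y)+\frac{\eta}{1-\eta}(\mathbb ES-S(x))$$

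has $*$-norm at most $\kappa$. It is therefore within Euclidean distance $O(1)$ of some $w\in W$.

Let $z^w$ be $z$ with $\bar x^w$ substituted on $K_0$. For $j\in K_1$, replace $x_j$ by a rounding of $\eta x_j+(1-\eta)z_j^w$. The result $x'$ satisfies
$$S(x')=\eta S(x)+(1-\eta)(Y+w)+O(1)=c+O(1).$$
Repair it to a table $x''$.

By (4), the total deficit of $x''$ exceeds that of $x$ by at most $O(\ln n)$. So $\Pr[X=x'']\ge n^{-O(1)}\Pr[X=x]$. The table $x''$ determines $x'$ up to $n^{O(1)}$ possibilities, and $x'$ determines $z$. Given also $w$, there are $O(\eta^{-t|K_1|})=n^{O(1)}$ possibilities for $x$. Thus each table has at most $n^{O(1)}|W|$ preimages in $\mathcal F$, which proves (b). $\square$

### Algorithm $\mathcal A^1$

Put $k=\lceil C_0\sqrt{\ln(n/\varepsilon)}\,\rceil$ and $\Lambda=k^2$. The constant $C_0$ is chosen last and is sufficiently large.

**Step 1.** Find $\theta$ by Lemma 4, and compute the numbers $\delta_{jv}$ by Lemma 3.

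**Step 2.** For each $v\in\mathcal G^+$, let $K_v$ consist of the $k$ slices outside $K_0$ with largest $\ell_{jv}$, or of all of them if there are fewer. Put $K=K_0\cup\bigcup_vK_v$ and $\bar K=J\setminus K$. If $\bar K=\emptyset$, count the tables by Lemma 3 and stop.

**Step 3.** Put
$$L_v=\max_{j\in\bar K}\ell_{jv},\qquad \sigma_v^2=\sum_{j\in\bar K}(1-\delta_{jv})\ell_{jv}^2,\qquad T_v=\lceil\Lambda^5(\sigma_v+L_v)\rceil.$$
Apply Lemma 2 to the vectors $Bv$ with lengths $T_v$. Denote the selected basis by $a_1,\dots,a_d$, and the corresponding numbers by $L_r,\sigma_r,T_r$. Let $\mathcal L$ have periods $P_r=(2g+4k+1)T_r$.

**Step 4.** Choose $y_0\in\mathbb Z^d$ within distance $O(1)$ of $\mathbb ES_{\bar K}$. Let $U=\sum_{r\le d}\sum_{i\le k}U_{ri}a_r$, where the $U_{ri}$ are independent and uniform on $\{0,\dots,T_r-1\}$. For $y\in\mathbb Z^d$, define
$$F(y)=\Pr[S_K=c-y],\qquad \Pi(y)=\Pr\Big[y-y_0-U\in(g+k)\sum_r[-T_r,T_r]a_r\Big],\qquad G=F\,\Pi.$$
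For $\omega\in\mathcal L^*$, define
$$\widehat G(\omega)=\frac1{|\mathcal L^*|}\sum_yG(y)\mathbf e(-\omega\cdot y),\qquad \varphi(\omega)=\prod_{j\in\bar K}\mathbb E\,\mathbf e(\omega\cdot BX_j),\qquad h(\omega)=\max_rP_r\|\omega\cdot a_r\|.$$

**Step 5.** Compute $\tilde p=\sum_{h(\omega)\le2^{6k}}\widehat G(\omega)\varphi(\omega)$ by Lemma 3, and output $e^{\Phi(\theta)}\tilde p$.

**Lemma 7.** *$|\tilde p-\Pr[S=c]|=O(He^{-\Lambda})$.*

**Proof.** Let $Z=\sum_v[-T_v,T_v]Bv$. We first show that

$$\Pr[S_{\bar K}\notin y_0+Z]\le e^{-\Lambda}.\tag{7}$$

Split $\xi_{jv}$ according to whether $|\xi_{jv}|\le\Lambda^3\ell_{jv}$. By (3), the large part has $L^\Lambda$-norm at most $\ell_{jv}/n$. For $j\in\bar K$, the small parts are independent, symmetric and bounded by $\Lambda^3L_v$. Their total variance is at most $2\Lambda^6\sigma_v^2$. Bernstein's inequality shows that $\sum_{j\in\bar K}\xi_{jv}$ has $L^\Lambda$-norm $O(\Lambda^4(\sigma_v+L_v))$.

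By Jensen's inequality, $S_{\bar K}-y_0$, measured in the norm with unit ball $Z$, therefore has $L^\Lambda$-norm $O(1/\Lambda)$. Markov's inequality gives (7).

The function $\Pi$ equals one on the integer points of $y_0+Z$. No two points of its support are congruent modulo $\mathcal L$. Hence $G^\circ(y)=\sum_{y'\in y+\mathcal L}G(y')$ agrees with $F$ on $y_0+Z$. Both functions take values in $[0,H]$, because $K\supseteq K_0$. By (7), the number $\Pr[S=c]=\mathbb EF(S_{\bar K})$ differs by at most $He^{-\Lambda}$ from

$$\mathbb EG^\circ(S_{\bar K})=\sum_{\omega\in\mathcal L^*}\widehat G(\omega)\varphi(\omega).$$

It remains to bound the terms with $h=h(\omega)>2^{6k}$. Let $r$ attain the maximum defining $h$. Write $a_r=Bv$, $L=L_r$, $\sigma=\sigma_r$ and $u=\|\omega\cdot a_r\|$. Since $k$ is large, $P_r\le2^k(\sigma+L)$, and so

$$u\ge2^{-k}h/(\sigma+L).\tag{8}$$

Let $\nabla$ be the difference operator in direction $a_r$. Up to reflection and translation, $F$ is a convolution of the law of $S_{K_0}$ with the laws of $BX_j$ for $j\in K\setminus K_0$. We can apply each of up to $k$ differences to a different factor with $j\in K_v$. By Lemma 5(a), each differenced factor has $\ell_1$-norm at most $2/L$. Thus $|\nabla^iF|\le H(2/L)^i$ for $i\le k$. In the same way, the variables $U_{ri}$ give $|\nabla^i\Pi|\le(2/L)^i$.

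The product rule now gives $|\nabla^kG|\le H(4/L)^k$. This function has at most $(k+1)|\mathcal L^*|$ non-zero values. Since $|1-\mathbf e(u)|\ge4u$ and $|\widehat G|\le H$, we obtain

$$|\widehat G(\omega)|\le(k+1)H\min\{1,(Lu)^{-k}\}.\tag{9}$$

From Lemma 5(d),

$$|\varphi(\omega)|\le\exp\big(-\tfrac18\sigma^2\min\{u^2,L^{-2}\}\big).\tag{10}$$

**Case 1:** $\sigma\le2^kL$. By (8), $Lu\ge2^{-2k-1}h\ge h^{1/2}$. So (9) bounds the term by $(k+1)Hh^{-k/2}$.

**Case 2:** $\sigma>2^kL$. By (8), $\sigma u\ge2^k$, so (10) gives $|\varphi(\omega)|\le\exp(-4^k/8)$. Also $\sigma\le\sqrt n\,L$. Hence (8) and (9) give $|\widehat G(\omega)|\le(k+1)H(2^{k+1}\sqrt n/h)^{d+1}$.

Recall that $h>2^{6k}$, $n\le e^{k^2}$ and $k$ is large. In both cases the term is at most $He^{-\Lambda}h^{-d-1}$ in modulus. Each integer $h\ge1$ occurs for $O(h^{d-1})$ elements $\omega$. Summing over $h$ completes the proof. $\square$

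We can now prove the main result.

**Theorem 1.** *For fixed $A$ and $B$, there is a deterministic algorithm that approximates $|\mathcal T|$ with relative error $\varepsilon$ in time*
$$n\,\exp\!\big(O(\sqrt{\ln(n/\varepsilon)}\,)\big)\,(\ln N)^{c_0},$$
*where $c_0$ is an absolute constant.*

**Proof.** By Lemmas 6 and 7, the relative error of $\tilde p$ is at most $n^{O(1)}e^{-\Lambda}$. This is at most $\varepsilon/4$ for large $C_0$.

Step 5 has $2^{O(k)}$ terms. Each $\varphi(\omega)$ needs $O(n)$ applications of Lemma 3 to single slices. For the other factor, we use

$$|\mathcal L^*|\,\widehat G(\omega)=\mathbb E\Big[\mathbf e(\omega\cdot(S_K-c))\ ;\ c-S_K-y_0-U\in(g+k)\sum_r[-T_r,T_r]a_r\Big].$$

After normalization, this is a sum of the kind in Lemma 3. Its variables are the $x_j$ $(j\in K)$, the $U_{ri}$, and slack variables, $O(k)$ in all. The system has $O(k)$ rows of norm $O(1)$ and $2d$ rows of norm $O(k)$. So it needs $2^{O(k)}\ln N$ operations. The same bound applies when the algorithm stops in Step 2.

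By the remark after Lemma 3, numbers with $O(\Lambda+\ln N)$ bits give every $\widehat G(\omega)$ within $He^{-2\Lambda}$. They give every $\varphi(\omega)$, and $\Phi(\theta)$, within $e^{-2\Lambda}$. The numbers $\delta_{jv}\ge1/(N+1)$ and $1-\delta_{jv}$ are needed only within a constant factor, since such errors change only the constants in Lemmas 6 and 7. The matrices $A$ and $B$ do not affect the exponent of $\ln N$ in any of these computations.

Finally, we drop the assumption $\mathcal T\neq\emptyset$. If some $Q_j$ is empty, or Step 1 fails to meet the bounds of Lemma 4 in its allotted time, output zero. Otherwise Lemmas 5, 6(a) and 7 hold as proved. The error in $\tilde p$ is then far below the bound of Lemma 6(b), so we can distinguish $\Pr[S=c]=0$ from the non-empty case. For this we need $|W|$ only within a constant factor. Lemma 2 gives $|W|=\Theta(\prod\ell_v)$, where the product is over the basis selected for the lengths $\ell_v$. $\square$

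The slow growth in $1/\varepsilon$ makes exact generation inexpensive.

**Corollary 1.** *For fixed $A$ and $B$ and non-empty $\mathcal T$, an exactly uniform table can be generated in expected time $n\exp(O(\sqrt{\ln n}\,))(\ln N)^{O(1)}$.*

**Proof.** Split $J$ into halves $J_1$ and $J_2$. Draw $y=S_{J_1}(x)$ from its distribution under a uniform table $x$. Given $y$, the two halves are independent and uniform, so we recurse.

We draw $y$ by $O(\ln nN)$ bisections of a box. Each bisection needs the numbers of tables with $y$ in each of two boxes. These are instances of Theorem 1 with $d$ more global equations, one slice of slack variables, and finitely many slice types. The cells of a single slice are drawn in the same way.

To make one bisection exactly, compare its probability with a uniform random number in $[0,1]$. At stage $i$, use $i$ bits of this number and counts with relative error $2^{-i}$. Stop when the comparison is certain. Stage $i$ is reached with probability $O(2^{-i})$, and
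$$\sum_i2^{-i}\exp(O(\sqrt{i+\ln n}\,))=\exp(O(\sqrt{\ln n}\,)).$$
The recursion has $O(\ln n)$ levels, each with $O(n)$ slices in total. $\square$

## 4 Lower Bound for Uniform Distribution

By the sparsification lemma [22], ETH has the following consequence. There are constants $C,\beta_0>0$ such that 3-SAT with $\nu$ variables and at most $C\nu$ clauses has no deterministic algorithm with running time $O(2^{\beta_0\nu})$.

**Theorem 2.** *Fix $m\ge1$ and $I_1,\dots,I_m\ge2$, and prescribe all line sums. Assume ETH. Then no deterministic algorithm approximates $|\mathcal T|$ with relative error $\varepsilon$ in time $(n\ln N)^{O(1)}\exp(o(\sqrt{\ln(1/\varepsilon)}\,))$. Moreover, no deterministic polynomial-time algorithm achieves an error $\varepsilon(n)$ with $\ln(1/\varepsilon(n))/\ln^2n\to\infty$.*

**Proof.** The standard reduction turns such a formula into a subset sum instance. It has $n=O(\nu)$ positive integers $a_j$ and a target $b$, all with $O(\nu)$ bits. Let $M>b+\sum a_j$. For each $q\le n$, replace $a_j$ by $a_j+M$ and $b$ by $b+qM$. It suffices to solve these $n+1$ instances. In each of them, all solutions have the same cardinality. So a solution exists if and only if the coefficient of $z^b$ in $\prod_j(1-z^{a_j})$ is non-zero.

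Let $T(r)$ count the integer vectors $y$ with $0\le y_j<a_j$ and $\sum_jy_j=r$. Since $\prod_j(1-z^{a_j})=(1-z)^n\sum_rT(r)z^r$, the required coefficient is

$$\sum_{i=0}^n(-1)^i\binom ni T(b-i).$$

For $\mathbf i\in\{1,2\}^m$, put $x(\mathbf i;j)=y_j$ if the coordinates of $\mathbf i$ have even sum, and $x(\mathbf i;j)=a_j-1-y_j$ otherwise. Set all other cells to zero. The line sums depend only on $r$ and the $a_j$, and every table with these line sums has this form. Thus $T(r)$ is a number of tables with $\ln N=O(\nu)$.

Since $T(r)\le\prod_ja_j=2^{O(\nu^2)}$, an approximation with $\ln(1/\varepsilon)=O(\nu^2)$ determines $T(r)$ exactly. An algorithm of the first kind would therefore decide the formula in time $2^{o(\nu)}$.

For the second statement, append zero slices until $n=2^{\lceil\beta\nu\rceil}$, where $\beta>0$ is an arbitrarily small constant. For large $\nu$, the accuracy again determines $T(r)$. The total time is $2^{O(\beta\nu)}$, which contradicts ETH. $\square$

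## 5 Algorithm for Conditional Multinomial Distribution

We return to the system of Section 2 without slack variables, and write it as $Mx=r$. A cell is indexed by $\iota=(j,i)$. The conditional multinomial distribution assigns probability $1/(\rho\,x!)$ to $x\in\mathcal T$, where

$$x!=\prod_\iota x_\iota!,\qquad \rho=\rho(r)=\sum_{x\in\mathcal T}\frac1{x!}.$$

Whether $\mathcal T$ is empty can be decided in polynomial time [12], so assume that it is not.

For a real vector $y$, put $\lambda_\iota=\exp((M^{\mathsf T}y)_\iota)$ and $f(y)=\sum_\iota\lambda_\iota-y\cdot r$. Let the $X_\iota$ be independent Poisson variables with means $\lambda_\iota$. Then

$$\Pr[X=x]=e^{-f(y)}/x!\quad(x\in\mathcal T),\qquad \rho=e^{f(y)}\Pr[X\in\mathcal T].\tag{11}$$

**Lemma 8.** *In polynomial time we can find $y$ such that $\Pr[X=x^*]\ge\exp(-O(n^2\ln nN))$ for some table $x^*$.*

**Proof.** For any table $x$, we have
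$$f(y)-\mathbf1\cdot M^{\mathsf T}y=\sum_\iota\big(\lambda_\iota-(x_\iota+1)\ln\lambda_\iota\big).$$
This function is coercive in $\ln\lambda$, so it has a minimizer $y^*$. At that point $M(\lambda-\mathbf1)=r$. Rounding each slice of $\lambda-\mathbf1$ and then repairing gives a table $x^*$ with $\sum_\iota|x_\iota^*+1-\lambda_\iota|=O(n)$.

The vector $x^*+\mathbf1-\lambda$ lies in $\ker M$, so
$$\sum_\iota(x_\iota^*+1-\lambda_\iota)\ln\lambda_\iota=0.$$
The terms with $\lambda_\iota\ge1/2$ total $O(n\ln nN)$ in absolute value. Every other term is at most $\frac12\ln\lambda_\iota<0$. Hence $|\ln\lambda_\iota|=O(n\ln nN)$ for all $\iota$.

The mode of $X$ has probability $(nN)^{-O(n)}$ or more. We reach $x^*$ from it in $O(n)$ unit steps, and each step loses a factor of at most $\exp(O(n\ln nN))$. So $y^*$ has the required property. By (11), so does every $y$ with $f(y)\le f(y^*)+1$. The ellipsoid method [21] finds such a point by minimizing the convex function $f$ over the polytope $|(M^{\mathsf T}y)_\iota|\le O(n\ln nN)$. $\square$

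### Algorithm $\mathcal A^2$

Take $y$ from Lemma 8, and put $\Lambda=C(n^2\ln nN+\ln(1/\varepsilon))$ for a large constant $C$. By (11), it suffices to compute $\Pr[X\in\mathcal T]$ with absolute error $O(ne^{-\Lambda})$.

Choose integers $T_{ji}$ between $8\Lambda(1+\sqrt{\lambda_{ji}})$ and twice that number. Put
$$T_v=n\max_j\min_{i:\,v_i\ne0}T_{ji}\qquad(v\in\mathcal G).$$
Let $A_i$ and $B_i$ be the columns of $A$ and $B$. For each $j$, apply Lemma 2 to the $A_i$ with lengths $T_{ji}$. Let $\mathcal L_j$ have periods $t+1$ times the selected lengths. Similarly, define $\mathcal L$ from the vectors $Bv$ and lengths $T_v$, with factor $g+1$. Consider

$$\hat p=\frac1{|\mathcal L^*|}\sum_{\omega\in\mathcal L^*}\mathbf e(-\omega\cdot c)\prod_j\psi_j(\omega),$$

$$\psi_j(\omega)=\frac1{|\mathcal L_j^*|}\sum_{\omega'\in\mathcal L_j^*}\mathbf e(-\omega'\cdot b_j)\exp\Big(\sum_i\lambda_{ji}\big(\mathbf e(\omega'\cdot A_i+\omega\cdot B_i)-1\big)\Big).$$

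The algorithm evaluates these sums after discarding the terms identified in the next proof. It multiplies the result by $e^{f(y)}$.

**Lemma 9.** *We have $|\hat p-\Pr[X\in\mathcal T]|=O(ne^{-\Lambda})$. Within the same error, $\hat p$ can be computed in time polynomial in $\Lambda$.*

**Proof.** The number $\hat p$ is the probability that $AX_j-b_j\in\mathcal L_j$ for all $j$ and $S(X)-c\in\mathcal L$. By the Poisson tail bound, the event that $|X_\iota-\lambda_\iota|\le T_\iota/2$ for all $\iota$ fails with probability at most $2nte^{-\Lambda}$. This is less than $\Pr[X=x^*]$, so $x^*$ satisfies these inequalities too. On this event, therefore, $|X_\iota-x_\iota^*|\le T_\iota$.

Lemma 2 then shows that $AX_j-b_j\in\mathcal L_j$ forces $AX_j=b_j$. If this holds for every $j$, conformal decompositions of the differences $X_j-x_j^*$ place $S(X)-c$ in $\sum_v[-T_v,T_v]Bv$. So $S(X)-c\in\mathcal L$ forces $S(X)=c$. This proves the first statement.

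A summand of $\psi_j(\omega)$ has modulus at most $\exp(-8\sum_i\lambda_{ji}\|\omega'\cdot A_i+\omega\cdot B_i\|^2)$. It is thus at most $e^{-\Lambda}$ unless

$$T_{ji}\,\|\omega'\cdot A_i+\omega\cdot B_i\|=O(\Lambda^2)\qquad\text{for all }i.\tag{12}$$

For given $\omega$, imposing (12) on the selected basis leaves $\Lambda^{O(1)}$ elements $\omega'$, which we can list.

For $v\in\mathcal G$ we have $\omega\cdot Bv=\sum_iv_i(\omega'\cdot A_i+\omega\cdot B_i)$. If (12) has a solution $\omega'$ for every $j$, it follows that $T_v\|\omega\cdot Bv\|=O(n\Lambda^2)$ for all $v$. This leaves $O((n\Lambda^2)^d)$ elements $\omega$, which we can also list. For every other $\omega$, some $|\psi_j(\omega)|$ is at most $e^{-\Lambda}$.

All the sums are averages of terms of modulus at most one. So the discarded terms change $\hat p$ by $O(ne^{-\Lambda})$. The remaining terms are elementary functions, evaluated to polynomially many bits. $\square$

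Lemmas 8 and 9 give the following result.

**Theorem 3.** *For fixed $A$ and $B$, the constant $\rho$ can be approximated deterministically with relative error $\varepsilon$ in time polynomial in $n$, $\ln N$ and $\ln(1/\varepsilon)$.*

Finally, we apply both algorithms to the statistic $\chi^2=\sum_\iota(x_\iota-\hat x_\iota)^2/\hat x_\iota$. The positive rational numbers $\hat x_\iota$ are part of the input.

**Corollary 2.** *Fix $A$, $B$ and a positive integer $q$, and let $\mathcal T\neq\emptyset$. Under the conditional multinomial distribution, the $q$th moment of $\chi^2$ can be computed deterministically with absolute error $\varepsilon$ in time polynomial in the input length and $\ln(1/\varepsilon)$. Under the uniform distribution, it can be computed deterministically with relative error $\varepsilon$ in time $\exp(O(\sqrt{\ln(1/\varepsilon)}\,))$ times a polynomial in the input length.*

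**Proof.** Expand $(\chi^2)^q$ into polynomially many products of falling factorials, $\prod_\iota x_\iota!/(x_\iota-u_\iota)!$. Under the conditional multinomial distribution, such a product has expectation $\rho(r-Mu)/\rho(r)$. The coefficients and expectations have polynomially bounded logarithms from above, so Theorem 3 applies.

For the uniform distribution we avoid cancellation. The function $(\chi^2)^q$ is a non-negative combination of polynomially many products of even powers of at most $q$ factors $x_\iota-\hat x_\iota$. For each such cell, separate the cases $x_\iota\ge\hat x_\iota$ and $x_\iota<\hat x_\iota$. In either case $|x_\iota-\hat x_\iota|=u+\beta$, where $u\in\mathbb Z_+$ is a slack variable and $\beta\ge0$ is known.

A power of $u+\beta$ is a non-negative combination of the numbers $\binom ui$. Each of these counts the non-negative integer solutions of $u=i+u_0+\dots+u_i$. The moment is therefore a non-negative combination of ratios of counts, with finitely many slice types. Theorem 1 applies. $\square$

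## 6 Concluding Remarks

For tables with one long index and an otherwise fixed format, deterministic approximate counting and exact uniform generation take time almost linear in the number of slices. Under ETH, the cost of accuracy is $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}\,))$ for tables with all line sums prescribed. For the conditional multinomial distribution, the cost is polynomial in $\ln(1/\varepsilon)$. The difference comes from the sharp boundaries of the uniform distribution on a slice, which have slowly decaying Fourier transforms.

Our constants depend on the format and may be very large, whereas the mixing bound of [23] is independent of $m$. We have computed moments of $\chi^2$, but not its tail probabilities. It also remains open whether subpolynomial dependence on $1/\varepsilon$ is possible, with polynomial dependence on the input length, for two-way tables when both sizes vary.
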